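# A Short Proof of a Corrected Stability and Accuracy Guarantee for Abstracted Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poort, Besselink, Fey and van de Wouw reduce each subsystem of an interconnection against a low-order abstraction of its environment. Their main theorem uses a scaled matrix inequality to turn bounds on the abstraction and reduction errors into stability and accuracy of the reduced interconnection. We give one elementary proof for both of their abstraction schemes, under their assumptions of a stable original model with stable environments, stable errors and bistable weights. It uses only linear algebra and the maximum modulus principle. If $\gamma$ is the scaled nominal gain and $\delta$ the largest weighted local error, then $\gamma\delta<1$ gives well-posedness, internal stability and a weighted error of at most $\gamma^2\delta$. After one misprinted sign is corrected, this covers the original hypotheses $\gamma\le1$, $\delta\le1$ except at $\gamma=\delta=1$. Examples show that the original statement is false at that point, and also false with the printed sign.

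## 1. Introduction

A large interconnected model is most conveniently reduced one subsystem at a time. Small subsystem errors can, however, be amplified by feedback. One therefore wants local error bounds that certify the assembled model.

For independently reduced subsystems, Janssen et al. [3] obtained such bounds from robust performance analysis, and Zhang et al. [4] recently adapted them to power grids. In *abstracted reduction*, a subsystem is instead reduced while connected to a low-order model of its environment. This idea was developed for a single subsystem in [2] and for all subsystems simultaneously in [1]. The main result of the latter paper, [1, Theorem 3], is the certificate on which its order-selection algorithms rest.

The route to that theorem has three stages. The reduced subsystems are first recovered from the errors by inverting a linear fractional transformation (LFT) [1, Lemma 3]. The errors are then pulled out of the resulting nested loops, once for each abstraction scheme [1, Theorems 1 and 2]. Finally, robust performance theory is applied through an upper bound on the structured singular value, with the details deferred to [2]. Our comparison relies on this account in [1]; we have not consulted the text of [2]. A scaled small-gain theorem could replace the last stage, but it would leave the first two in place. One would also still have to transfer internal stability from the auxiliary error loop to the reduced model.

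Our first contribution is a proof that needs no LFT inversion, no structured singular value and no Nyquist or homotopy argument. We start from an arbitrary input of the reduced subsystems and write down the signals entering the errors. One choice of input exhibits a stable inverse of the reduced model's return difference. A second choice gives the error bound. Both schemes are handled together, and no result of [1]–[4] is used.

Secondly, we determine where the statement holds. As printed, it combines non-strict hypotheses with a strict conclusion, and one block of its nominal matrix has the wrong sign. With the sign corrected, we prove all its conclusions, with a sharper error bound, unless both hypotheses hold with equality. Counterexamples show that neither correction can be omitted.

The nominal matrix, its error channels and the scalings come from [1]. The analytic ideas are classical: the small-gain argument [5], commuting scalings [6], and the energy balance for contractive LFTs [7], here in a Schwarz-lemma form. The simplification lies in applying them directly to the reduced model.

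Section 2 sets up the statement and Section 3 contains the whole proof. Section 4 gives the examples, and Section 5 concludes.

*Notation:* Let $\overline{\mathbb C}_+=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. A rational matrix is *stable* if it has no pole in $\overline{\mathbb C}_+$, and $\mathcal{RH}_\infty$ is the set of stable matrices with real coefficients. We call $G$ *bistable* if $G,G^{-1}\in\mathcal{RH}_\infty$, which includes biproperness. Euclidean and spectral norms are written $\|\cdot\|$, and $\|G\|_\infty=\sup_{\omega\in\mathbb R}\|G(i\omega)\|$. For stable $G$, the maximum modulus principle, applied to $\eta^HG\xi$ with constant unit vectors $\eta,\xi$, gives

$$\|G(s)\|\le\|G\|_\infty\qquad\text{for all }s\in\overline{\mathbb C}_+ .\tag{1}$$

## 2. Problem setting

### 2.1 The interconnected model

The subsystems $\Sigma=\operatorname{diag}(\Sigma^1,\dots,\Sigma^k)$ are coupled through a $2\times2$ block transfer matrix $S$. The interconnected model is

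$$\mathcal F_l(S,\Sigma)=S_{11}+S_{12}MS_{21},\qquad M=\Sigma(I-S_{22}\Sigma)^{-1}.$$

For each $j$, split $S_{22}$ into blocks $S^{jj},S^{jl},S^{lj},S^{ll}$, where $l$ stands for all indices other than $j$. Let $\bar\Sigma^j$ be $\Sigma$ with block $j$ deleted. The environment of $\Sigma^j$ maps its output back to its input through

$$E^j=S^{jj}+S^{jl}\bar\Sigma^jL^jS^{lj},\qquad L^j=(I-S^{ll}\bar\Sigma^j)^{-1}.\tag{2}$$

This is $E^j_{22}$ in [1]. The other blocks of the environment play no role. We keep the standing assumption of [1].

**Assumption 1.** The matrices $S$, $\Sigma$, $M$ and $\bar\Sigma^jL^j$, $j=1,\dots,k$, exist and belong to $\mathcal{RH}_\infty$.

For reduced subsystems $\hat\Sigma=\operatorname{diag}(\hat\Sigma^1,\dots,\hat\Sigma^k)$, put $\Phi=I-S_{22}\hat\Sigma$. If $\det\Phi\not\equiv0$, the reduced interconnection is defined and its error is

$$\Lambda_C=\mathcal F_l(S,\hat\Sigma)-\mathcal F_l(S,\Sigma)=S_{12}(\hat\Sigma\Phi^{-1}-M)S_{21}.\tag{3}$$

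It is *well-posed and internally stable* if the four closed-loop maps $\Phi^{-1}$, $\hat\Sigma\Phi^{-1}$, $\Phi^{-1}S_{22}$ and $I+\hat\Sigma\Phi^{-1}S_{22}$ exist and lie in $\mathcal{RH}_\infty$. Since $S_{22}$ is stable, the first two suffice.

### 2.2 Abstraction and reduction errors

Each $E^j$ is replaced by an abstraction $\check E^j$ in one of two ways.

- *Environment abstraction.* The model $\check E^j$ is chosen directly. Put $\Lambda_A^j=\check E^j-E^j$ (called $\Lambda^j_{E,22}$ in [1]) and $\Lambda_A=\operatorname{diag}_j\Lambda_A^j$.
- *Subsystem abstraction.* Each $\Sigma^j$ is abstracted to $\Sigma^j+\Lambda_A^j$. Put $\bar\Lambda_A^j=\operatorname{diag}_{i\ne j}\Lambda_A^i$ and $\Lambda_A=\operatorname{diag}_j\bar\Lambda_A^j$. The model $\check E^j$ is given by (2) with $\bar\Sigma^j+\bar\Lambda_A^j$ in place of $\bar\Sigma^j$.

With $\check E=\operatorname{diag}_j\check E^j$, the reduction errors $\Lambda_F^j$ are the diagonal blocks of

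$$\Lambda_F=\hat\Sigma(I-\check E\hat\Sigma)^{-1}-\Sigma(I-\check E\Sigma)^{-1}.\tag{4}$$

These are the errors $\tilde\Lambda_F^j$ of [1], from which the augmentation weights $G_u^j,G_y^j$ cancel. The definitions presuppose that the inverses in them exist as rational matrices. We do not assume that $\hat\Sigma$, $\check E$ or either term of (4) is stable. All errors are collected in

$$\Lambda=\operatorname{diag}(\Lambda_A,\Lambda_F,\Lambda_A).$$

### 2.3 Nominal matrix, weights and scalings

For environment and subsystem abstraction, respectively, let

$$\bar E^j=\begin{bmatrix}E^j&I\\ I&O\end{bmatrix},\qquad 
\bar E^j=\begin{bmatrix}E^j&S^{jl}(I+\bar\Sigma^jL^jS^{ll})\\ L^jS^{lj}&L^jS^{ll}\end{bmatrix}.\tag{5}$$

Put $\bar E_{ab}=\operatorname{diag}_j\bar E^j_{ab}$ and $Y=S_{22}-\bar E_{11}$, and define

$$\left[\begin{array}{c|c}\mathcal A&\mathcal B\\\hline \mathcal C&M\end{array}\right]=
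\left[\begin{array}{ccc|c}
\bar E_{22}-\bar E_{21}M\bar E_{12}&\bar E_{21}(I+MY)&\bar E_{21}M\bar E_{12}&\bar E_{21}M\\
-\bar E_{12}-YM\bar E_{12}&Y(I+MY)&YM\bar E_{12}&I+YM\\
-\bar E_{21}M\bar E_{12}&\bar E_{21}MY&\bar E_{22}+\bar E_{21}M\bar E_{12}&\bar E_{21}M\\\hline
-M\bar E_{12}&I+MY&M\bar E_{12}&M
\end{array}\right].\tag{6}$$

All these blocks are stable by Assumption 1, because $L^j=I+S^{ll}\bar\Sigma^jL^j$. The nominal matrix is

$$N=\begin{bmatrix}\mathcal A&\mathcal BS_{21}\\ S_{12}\mathcal C&O\end{bmatrix}.$$

For subsystem abstraction, this is exactly $N_\Sigma$ of [1]. For environment abstraction it is $N_E$, except that the upper-left block of $\mathcal A$ is $-M$ where [1] prints $M$. Example 3 shows that the minus sign is necessary.

Each error $\Lambda_X^j$, $X\in\{A,F\}$, has bistable weights $V_X^j,W_X^j$, and $\Lambda_C$ has bistable weights $V_C,W_C$. Arrange the local weights in block-diagonal matrices $V,W$ following the pattern of $\Lambda$. Then

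$$\Delta=W^{-1}\Lambda V^{-1}$$

is block diagonal, with the weighted errors $\Delta^j_X=(W_X^j)^{-1}\Lambda_X^j(V_X^j)^{-1}$ as its blocks.

A *scaling* is a pair of constant Hermitian matrices $D_\ell,D_r\succ0$ with

$$D_r^{1/2}\Delta=\Delta D_\ell^{1/2}.\tag{7}$$

The scalings of [1], with block sizes and ordering matched to $N$, have this property. Indeed, after sorting, an error that occurs $q$ times forms a block $I_q\otimes\Delta_X^j$. It is scaled on both sides by matrices $T\otimes I$ with the same $T\succ0$, so both sides of (7) have the block $T^{1/2}\otimes\Delta_X^j$.

### 2.4 Problem statement

Absorb the scaling into the weights by setting $P=D_\ell^{-1/2}V$ and $Q=WD_r^{1/2}$. Then (7) gives

$$\Lambda=Q\Delta P.\tag{8}$$

Define

$$K=\operatorname{diag}(P,V_C)\,N\operatorname{diag}(Q,W_C),\qquad\gamma=\|K\|_\infty,\qquad\delta=\|\Delta\|_\infty .$$

With $\mathcal N=\operatorname{diag}(V,V_C)N\operatorname{diag}(W,W_C)$, the matrix inequality in [1, Theorem 3] is

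$$\mathcal N(i\omega)\operatorname{diag}(D_r,I)\,\mathcal N(i\omega)^H\preceq\operatorname{diag}(D_\ell,I)\qquad\text{for all }\omega\in\mathbb R.\tag{9}$$

By congruence, this says $KK^H\preceq I$ on the imaginary axis, that is, $\gamma\le1$. The local accuracy specifications of [1] say that $\Lambda\in\mathcal{RH}_\infty$ and $\delta\le1$. The conclusions to be established are:

1. the reduced interconnection is well-posed and internally stable;
2. $\Lambda_C\in\mathcal{RH}_\infty$ and $\|V_C\Lambda_CW_C\|_\infty<1$.

## 3. Error analysis

### 3.1 Signal relations

The two abstraction schemes differ only in the first lemma.

**Lemma 1.** *For either scheme, there is a rational matrix $R$ such that*

$$R=\bar E_{21}+\bar E_{22}\Lambda_AR,\qquad\check E=\bar E_{11}+\bar E_{12}\Lambda_AR.\tag{10}$$

*Proof.* For environment abstraction, take $R=I$. For subsystem abstraction, take $R=\operatorname{diag}_jR^j$ with $R^j=(I-S^{ll}(\bar\Sigma^j+\bar\Lambda_A^j))^{-1}S^{lj}$. Then

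$$(I-S^{ll}\bar\Sigma^j)R^j=S^{lj}+S^{ll}\bar\Lambda_A^jR^j,\qquad 
\check E^j=S^{jj}+S^{jl}\bar\Sigma^jR^j+S^{jl}\bar\Lambda_A^jR^j .$$

Multiplying the first equation by $L^j$ gives the first identity in (10). Substituting that identity in the term $S^{jl}\bar\Sigma^jR^j$ gives the second. ∎

We now connect both $\hat\Sigma$ and $\Sigma$ to $\check E$ and drive the two loops by the same signal.

**Lemma 2.** *Let $u$ be any rational vector or matrix of compatible height, and put $y=\hat\Sigma u$ and $f=\Phi u$. Then there are rational $v,d$ with*

$$d=\Lambda v,\qquad v=\mathcal Ad+\mathcal Bf,\qquad y=\mathcal Cd+Mf.\tag{11}$$

*Proof.* Define

$$v_2=(I-\check E\hat\Sigma)u,\quad u_0=(I-\check E\Sigma)^{-1}v_2,\quad y_0=\Sigma u_0,\quad v_1=Ry,\quad v_3=Ry_0 .$$

Stack $v_1,v_2,v_3$ into $v$, and let $d=\Lambda v$ have blocks $d_1,d_2,d_3$. By (4), $d_2=y-y_0$. Since $v_2=f+S_{22}y-\check Ey$, the identities (10) give

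$$v_1=\bar E_{21}y+\bar E_{22}d_1,\qquad v_2=f+Yy-\bar E_{12}d_1,\qquad v_3=\bar E_{21}y_0+\bar E_{22}d_3 .\tag{12}$$

They also give $\check Ey_0=\bar E_{11}y_0+\bar E_{12}d_3$, so

$$u_0=v_2+\check Ey_0=S_{22}y_0+(f-\bar E_{12}d_1+Yd_2+\bar E_{12}d_3).$$

Together with $y_0=\Sigma u_0$, this is the original interconnection driven by the bracketed term. Hence

$$y_0=M(f-\bar E_{12}d_1+Yd_2+\bar E_{12}d_3),\qquad y=y_0+d_2=\mathcal Cd+Mf.$$

Inserting these two expressions in (12) yields the first three rows of (6), that is, $v=\mathcal Ad+\mathcal Bf$. ∎

### 3.2 Stability and accuracy

**Theorem 1.** *Consider either abstraction scheme under Assumption 1, with $\Lambda\in\mathcal{RH}_\infty$, bistable weights and a scaling as in (7).*

*(a) If $\gamma\delta<1$, the reduced interconnection is well-posed and internally stable.*

*(b) If $\gamma\delta<1$, or if $\gamma\delta=1$ and $\det\Phi\not\equiv0$, then $\Lambda_C\in\mathcal{RH}_\infty$ and*

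$$\|V_C\Lambda_CW_C\|_\infty\le\gamma^2\delta .\tag{13}$$

*In particular, (9) and $\delta\le1$ imply conclusions 1 and 2 of Section 2.4 unless $\gamma=\delta=1$.*

*Proof.* Put $\kappa=\gamma\delta$. By (1), $\|K(s)\|\le\gamma$ and $\|\Delta(s)\|\le\delta$ on $\overline{\mathbb C}_+$.

(a) By (8), $P\mathcal A\Lambda P^{-1}=(P\mathcal AQ)\Delta$. As $P\mathcal AQ$ is a block of $K$, this product has norm at most $\kappa<1$ on $\overline{\mathbb C}_+$. Thus $\det(I-\mathcal A\Lambda)$ has no zero there, and Cramer's rule shows that

$$\hat M:=M+\mathcal C\Lambda(I-\mathcal A\Lambda)^{-1}\mathcal B\in\mathcal{RH}_\infty .$$

Apply Lemma 2 with $u=I$, so that $y=\hat\Sigma$ and $f=\Phi$. Eliminating $v$ and $d$ from (11) gives $\hat\Sigma=\hat M\Phi$, and therefore

$$I=\Phi+S_{22}\hat\Sigma=(I+S_{22}\hat M)\Phi .$$

So the square matrix $\Phi$ is invertible, and both $\Phi^{-1}=I+S_{22}\hat M$ and $\hat\Sigma\Phi^{-1}=\hat M$ lie in $\mathcal{RH}_\infty$.

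(b) In both cases $\Phi$ is invertible. Fix a constant unit vector $\xi$ and apply Lemma 2 with $u=\Phi^{-1}S_{21}W_C\xi$. Then $f=S_{21}W_C\xi$, and (3) gives $\Lambda_CW_C\xi=S_{12}(y-Mf)=S_{12}\mathcal Cd$. Hence

$$\begin{bmatrix}Pv\\ V_C\Lambda_CW_C\xi\end{bmatrix}=K\begin{bmatrix}Q^{-1}d\\ \xi\end{bmatrix},\qquad Q^{-1}d=\Delta Pv .$$

Evaluate at any $s\in\overline{\mathbb C}_+$ that is not a pole of $v$ or $\Lambda_C$, and put $a=\|Pv\|$ and $e=\|V_C\Lambda_CW_C\xi\|$. Since $\|Q^{-1}d\|\le\delta a$, we obtain

$$a^2+e^2\le\kappa^2a^2+\gamma^2,\qquad e\le\kappa a,$$

where the second inequality uses that the lower-right block of $K$ is zero. As $\kappa\le1$,

$$e^2=(1-\kappa^2)e^2+\kappa^2e^2\le\kappa^2\big((1-\kappa^2)a^2+e^2\big)\le\kappa^2\gamma^2 .$$

The rational vector $V_C\Lambda_CW_C\xi$ is thus bounded by $\gamma^2\delta$ on $\overline{\mathbb C}_+$ outside a finite set. It therefore has no pole in $\overline{\mathbb C}_+$, and the bound holds throughout. Since $\xi$ is arbitrary and $V_C,W_C$ are bistable, (b) follows.

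Finally, if $\gamma,\delta\le1$ are not both $1$, then $\gamma^2\delta\le\gamma\delta<1$. ∎

**Remark 1.** The LFT formulas of [1, Theorems 1 and 2], with the corrected sign, are a by-product. The algebra in (a) needs only that $I-\mathcal A\Lambda$ is invertible as a rational matrix, and (3) then gives $\Lambda_C=S_{12}\mathcal C\Lambda(I-\mathcal A\Lambda)^{-1}\mathcal BS_{21}$.

**Remark 2.** The statement in [1] uses one scaling for all frequencies. When $\gamma\delta<1$, Theorem 1 also holds for scalings that depend arbitrarily on $\omega$, with (7) imposed at each frequency and $\gamma$ the supremum of the scaled norms.

To see this, note that the eigenvalues of $\mathcal A\Lambda$ still have modulus at most $\kappa$ on the imaginary axis. If this matrix has size $p$, then (1) gives $|\operatorname{tr}((\mathcal A\Lambda)^n)|\le p\kappa^n$ on $\overline{\mathbb C}_+$. At a point of $\overline{\mathbb C}_+$ where the eigenvalues are $\lambda_i$, the Taylor series

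$$\sum_i(1-z\lambda_i)^{-1}=\sum_{n\ge0}z^n\operatorname{tr}((\mathcal A\Lambda)^n)$$

therefore has radius of convergence greater than $1$. So no $\lambda_i$ equals $1$, and the rest of (a) applies. The estimate in (b) is then needed only on the imaginary axis, where it is unchanged. This is an instance of the known maximum principle for the spectral radius; see [8].

## 4. Examples on sharpness and the two corrections

The first two examples show that each conclusion can fail at $\gamma=\delta=1$.

**Example 1 (accuracy).** Use subsystem abstraction with $k=2$ and identity weights and scalings. For $g,c>0$, let

$$S=\begin{bmatrix}O&gI_2\\ gI_2&O\end{bmatrix},\qquad\Sigma^1=\Sigma^2=\frac{c}{s+1},$$

and abstract and reduce both subsystems to zero. Then $\bar E^j=O$ and $Y=O$. The only nonzero blocks of $N$ are two copies of $gI_2$, in different block rows and columns, so $\gamma=g$. Every local error equals $-c/(s+1)$, so $\delta=c$. Since $\Lambda_C=-g^2c\,I_2/(s+1)$, the bound (13) is attained. For $g=c=1$, conclusion 2 fails.

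**Example 2 (stability and well-posedness).** Use environment abstraction with $k=1$. Let $h=1/(s+1)$ or $h=s/(s+1)$, and take

$$S=\operatorname{diag}(0,h),\qquad\Sigma=\tfrac1{10}(1-h)^2,\qquad\check E=0,\qquad\hat\Sigma=h .$$

Assumption 1 holds because $\|h\Sigma\|_\infty\le1/10$. Choose $V_A^1=V_F^1=\varphi:=(1+h)/2$, which is bistable, and let all other weights and scalings be identities.

On the imaginary axis, put $\theta=|1-h|^2\in[0,1]$. Then

$$|h|^2=1-\theta,\qquad|\varphi|^2=1-\tfrac34\theta,\qquad|\Sigma|=\tfrac1{10}\theta,\qquad|M|\le\tfrac19\theta .$$

The errors $\Lambda_A=-h$ and $\Lambda_F=h-\Sigma$ have squared modulus at most $(\sqrt{1-\theta}+\theta/10)^2\le1-0.79\,\theta\le|\varphi|^2$. Hence $\delta\le1$. Since $Y=0$, we have $\|\mathcal A\|\le1+2|M|$ for either sign of its upper-left entry, and

$$\|K\|\le(1-\tfrac38\theta)(1+\tfrac29\theta)\le1 .$$

Thus (9) holds. Nevertheless, $\Phi=1-h^2$ vanishes at $s=0$ for the first choice of $h$, so internal stability fails. For the second choice it vanishes at $s=\infty$, so well-posedness fails. In that case $\theta>0$ at every finite frequency. Replacing $\preceq$ by $\prec$ in (9) is therefore not enough unless $\omega=\infty$ is included.

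**Example 3 (the printed sign).** Use environment abstraction with $k=1$ and

$$S=\operatorname{diag}(0,1),\qquad\Sigma=\tfrac12,\qquad\check E=\tfrac34,\qquad\hat\Sigma=1 .$$

Then $M=1$, $\Lambda_A=-1/4$ and $\Lambda_F=16/5$. The reduced interconnection is ill-posed, since $\Phi=0$. Take $W_A^1=1/4$, $W_F^1=16/5$ and all other weights equal to $1$, so that $\delta=1$. Let $D_\ell^{-1}=D_r^{-1}$ equal $\frac1{12}\left[\begin{smallmatrix}10&3\\3&8\end{smallmatrix}\right]$ on the two abstraction channels and $(16/5)^2$ on the reduction channel.

With the sign printed in [1], $v=\mathcal Ad$ reads $v_1=d_1+d_2+d_3$, $v_2=-d_1$, $v_3=d_3-d_1$. For real $d$,

$$\|Q^{-1}d\|^2-\|Pv\|^2=\tfrac16\big(d_2-\tfrac72d_1-\tfrac{13}2d_3\big)^2+\tfrac{31}{600}d_1^2+\tfrac1{12}d_1d_3+\tfrac{13}8d_3^2 .$$

This form is positive definite. The printed matrix thus gives $\gamma<1$ and would certify an ill-posed model. By continuity, the same happens for $\Sigma=\frac12+\varepsilon/(s+1)$ with small $\varepsilon>0$ and a slightly larger $W_F^1$, where $\hat\Sigma$ has strictly lower order than $\Sigma$.

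## 5. Conclusions

For both abstraction schemes, the guarantee follows from the signal identity (11), used once for internal stability and once for accuracy. Under the assumptions of [1] and with the sign in $N_E$ corrected, any margin in either $\gamma\le1$ or $\delta\le1$ yields all the original conclusions, together with the sharp bound $\gamma^2\delta$. With no margin in either, the error remains stable and satisfies the non-strict bound whenever it is defined, but well-posedness, internal stability and the strict bound can each fail.
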